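# Jump and sharp cusp location by rescaling

Claude

*Autonomous unpublished manuscript*

## Summary

A short proof is given of the theorem of Wang (1995) on locating a jump or sharp cusp in white noise by maximizing the absolute wavelet transformation. One uniform approximation yields both the convergence rate and the limit of the rescaled error. For a jump the whole theorem is obtained, assuming only continuity elsewhere. For cusps of positive order the theorem as printed is shown to be false. Both of its conclusions are proved when the function is a power cusp plus a remainder whose modulus of continuity is of smaller order. The rate alone is also proved for general cusps satisfying a matching bound on the derivative.

*Some key words:* convergence rate; jump; maximum principle; sharp cusp; wavelet transformation; white noise.

## 1. Introduction

An abrupt change in a signal produces a peak in its wavelet transformation, and the position of the peak is a natural estimate of the position of the change. The main result of Wang (1995), his Theorem 2, makes two assertions about this estimate. The error divided by the scale falls in the support of the wavelet with probability tending to one. For a jump or a power cusp, it also converges to the maximizer of an explicit function. This paper concerns that theorem only.

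Müller (1992) located jumps with one-sided kernels. Holschneider (1988) related the local scaling of a function to that of its wavelet transformation. Mallat & Hwang (1992) studied singularities through wavelet maxima, and found that oscillating singularities need separate treatment. Raimondo (1998) obtained minimax rates for cusp location with a different estimate, and Bigot (2005) followed noisy wavelet maxima across scales. Clausel & Nicolay (2011) examined how far pointwise irregularity forces wavelet coefficients to be large.

The only earlier argument for Wang's theorem known to us is his own. It uses Lévy's modulus of continuity, a differentiable wavelet and three regularity theorems from Daubechies (1992). It bounds the transformation separately near to and far from the singularity, and then needs two further expansions for the limit. We show instead that the rescaled transformation is uniformly close to one fixed function, and read off both assertions from that function. No wavelet regularity theorem is used, and the wavelet need not be differentiable.

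For cusps of positive order we do not prove the statement exactly as printed, because it is false: differentiability away from the cusp has to be made uniform in some way. Under our uniformity condition neither conclusion is weakened.

Sections 2 and 3 set out the model and the transformation. Section 4 states the theorem, a supplement on general cusps, and the counterexamples. Section 5 compares the two arguments. All proofs are in the Appendix.

## 2. The white noise model

We observe
$$Y(dx)=f(x)\,dx+\tau W(dx),\qquad x\in J,$$
where $W$ is a Wiener process, $J\supseteq[0,1]$ is a compact interval and $\tau\to0$. Fix $\theta\in(0,1)$ and $0\le\alpha<1$.

In Wang's terminology, $f$ has an $\alpha$-cusp at $\theta$ if, for some $K>0$,
$$|f(\theta+h)-f(\theta)|\ge K|h|^\alpha \tag{1}$$
for all small $h$ of at least one sign. By a jump we mean that $f(\theta+)$ and $f(\theta-)$ exist, are finite and differ.

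**Condition A.** For some $0\le\beta\le\alpha$ we have $f(x)=g(x-\theta)+r(x)$ for $x\ne\theta$, where
$$g(u)=A_+u^\beta\quad(u>0),\qquad g(u)=A_-|u|^\beta\quad(u<0)$$
is not constant and, as $h\to0$,
$$\omega(h):=\sup\{|r(x)-r(y)|:x,y\in J,\ |x-y|\le h\}=o(h^\beta). \tag{2}$$

For $\beta=0$, this says exactly that $f$ has a jump at $\theta$ and is continuous elsewhere.

For $\beta=\alpha>0$ and $A_+=A_-$, it is Wang's expansion $f(x)=f(\theta)+A_+|x-\theta|^\alpha+o(|x-\theta|^\alpha)$, with the remainder controlled uniformly.

For any $\beta>0$, it holds if $f$ is continuous, $f'$ exists and is bounded outside each neighbourhood of $\theta$, and the expansion can be differentiated:
$$f'(x)=g'(x-\theta)+o(|x-\theta|^{\beta-1})\qquad(x\to\theta).$$
Indeed, for every $\epsilon>0$ we then have $|r'(x)|\le\epsilon|x-\theta|^{\beta-1}+C_\epsilon$, so that $\omega(h)\le2\epsilon h^\beta/\beta+C_\epsilon h$.

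## 3. Wavelet transformation

Let $\psi$ be a Daubechies wavelet, with $\operatorname{supp}(\psi)=[a,b]$. We use only that $\psi$ is bounded, vanishes outside $[a,b]$ and satisfies
$$\int\psi=0,\qquad\int\psi^2=1,\qquad\|\psi(\cdot+h)-\psi\|_2\le C|h|^\delta \tag{3}$$
for some $\delta>0$. The Haar wavelet has $\delta=1/2$, and the other Daubechies wavelets are Hölder continuous (Daubechies, 1992, Ch. 6 and 7). The Fourier transform $\mathcal F\psi$ is entire and not identically zero, so its zeros are isolated.

Put
$$TY(s,x)=s^{-1/2}\int\psi\{(x-u)/s\}\,Y(du)=Tf(s,x)+\tau\,TW(s,x).$$
By (3) and Kolmogorov's continuity criterion, we may take this Gaussian process to be continuous in $x$. We use Wang's scale
$$s=s_\tau\asymp(\tau^2|\log\tau|^\eta)^{1/(2\alpha+1)},\qquad\eta>1. \tag{4}$$

The estimate $\hat\theta$ is any measurable maximizer of $|TY(s,x)|$ over those $x\in[0,1]$ whose window $x-s[a,b]$ lies in $J$. If $J$ is a neighbourhood of $[0,1]$, this is all of $[0,1]$ for small $\tau$. If $J=[0,1]$, strips of width $O(s)$ at the ends are omitted. Some such convention is implicit in Wang's paper, since extending $f$ by zero can create new jumps.

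Write $\hat t=(\hat\theta-\theta)/s$, and let $I_\tau$ be the search interval in the variable $t=(x-\theta)/s$. Any fixed bounded set lies in $I_\tau$ for small $\tau$.

## 4. Estimation

### 4·1. One jump or sharp cusp

Define
$$G(t)=(\psi*g)(t)=\int\psi(t-u)g(u)\,du,$$
and let $M$ be the set of maximizers of $|G|$ over $\operatorname{supp}(\psi)$.

**Theorem 1.** *Under Condition A, as $\tau\to0$,*
$$\operatorname{pr}\{s_\tau^{-1}(\hat\theta-\theta)\in\operatorname{supp}(\psi)\}\to1,$$
*and the distance from $s_\tau^{-1}(\hat\theta-\theta)$ to $M$ tends to zero in probability. In particular, if the maximizer is unique, $s_\tau^{-1}(\hat\theta-\theta)$ converges to it in probability.*

Taking $g(u)$ proportional to $|u|^\alpha$ or to $\operatorname{sign}(u)$ gives Wang's two limits. He prints them with $\psi(u-t)$, but his definition of the transformation, which is ours, leads to $\psi(t-u)$. His statement also presumes a unique maximizer. This can fail: for the Haar wavelet and $g(u)=|u|^\alpha$ with $\alpha>0$, $G$ is odd about the midpoint of the support.

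### 4·2. Cusps with no leading power

The convergence rate does not require $f$ to have a limiting shape at $\theta$.

**Theorem 2.** *Let $0<\beta\le\alpha$. Suppose that $f$ is continuous, has a $\beta$-cusp at $\theta$, and is differentiable elsewhere with $|f'(x)|\le C|x-\theta|^{\beta-1}$. Then there is a constant $B$ such that*
$$\operatorname{pr}(|\hat\theta-\theta|\le Bs_\tau)\to1.$$

### 4·3. Counterexamples

**Theorem 3.** *Let $0<\alpha<1$. For each of the following there exist a sequence $\tau_n\to0$ and a continuous $f$ that has an $\alpha$-cusp at $\theta$ and is infinitely differentiable elsewhere.*

*(i) We have $f(x)=|x-\theta|^\alpha+r(x)$ with $r(x)=o(|x-\theta|^\alpha)$ and $\omega(h)=O(h^\alpha)$, but $\hat t\to\infty$ in probability along $\tau_n$.*

*(ii) The hypotheses of Theorem 2 hold with $\beta=\alpha$, but $\operatorname{pr}\{\hat t\in\operatorname{supp}(\psi)\}\to0$ along $\tau_n$.*

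The function in (i) satisfies all the printed hypotheses of Wang's theorem and violates both conclusions. It also shows that $o$ cannot be replaced by $O$ in (2). Part (ii) shows that Theorem 2 cannot be sharpened to give the assertion about the support.

## 5. Concluding remark

The proof of Theorem 1 consists of a bound on the noise, a description of $G$ and the identity (7) below. It does not use Theorems 2 and 3.

For a jump, the description of $G$ takes one line. For a cusp, it supplies a step that the original argument lacks. That argument asserts that $Tf(s,x)=O(s^{3/2})$ whenever the window misses $\theta$. However, for $f(x)=|x-\theta|^\alpha$ with $0<\alpha<1$, we have exactly $Tf(s,\theta+st)=s^{\alpha+1/2}G(t)$. If $\mu_k=\int v^k\psi(v)\,dv$ is the first nonzero moment of $\psi$, the binomial series gives
$$G(t)\sim(-1)^k\binom{\alpha}{k}\mu_k\,t^{\alpha-k}\ne0\qquad(t\to\infty).$$
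Thus the transformation has the same order in $s$ inside and outside the support, and no comparison of orders can place the peak inside. Lemma 2 does this by a comparison of signs.

## Appendix

### Proofs

The letter $C$ denotes constants that do not depend on $\tau$. The first lemma is proved by the standard chaining argument of Kolmogorov and of Dudley (1967).

**Lemma 1.** *At the scale (4), $\ \tau\max_{0\le x\le1}|TW(s,x)|=o_p(s^{\alpha+1/2})$.*

*Proof.* Centred normal variables $\xi_1,\ldots,\xi_m$ with variances at most $\sigma^2$ satisfy
$$E\max_i|\xi_i|\le\sigma\{2\log(2m)\}^{1/2}.$$
This follows by optimizing over $\lambda>0$ in Jensen's bound $\exp(\lambda E\max_i|\xi_i|)\le2m\exp(\lambda^2\sigma^2/2)$.

Put $Z(t)=TW(s,st)$, $n=\lceil1/s\rceil$ and $t_j=2^{-j}\lfloor2^jt\rfloor$. By continuity,
$$Z(t)=Z(t_0)+\sum_{j\ge1}\{Z(t_j)-Z(t_{j-1})\}.$$
As $t$ ranges over $[0,1/s]$, the term of index $j\ge0$ ranges over at most $2^{j+1}n$ centred normal variables. By (3), each has standard deviation at most $C2^{-j\delta}$. Hence, for small $\tau$,
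$$E\max_{0\le t\le1/s}|Z(t)|\le C\sum_{j\ge0}2^{-j\delta}\{\log(2^{j+2}n)\}^{1/2}\le C|\log\tau|^{1/2}.$$
Since $s^{\alpha+1/2}\asymp\tau|\log\tau|^{\eta/2}$ and $\eta>1$, Markov's inequality completes the proof. □

The second lemma is a relative of the maximum principle for Riesz potentials (Landkof, 1972). It uses the known fact that the fractional derivatives of Marchaud (1927) have a definite sign at a global extremum; see Bernardis, Martín-Reyes, Stinga & Torrea (2016). No result from these works is assumed.

**Lemma 2.** *For $g$ as in Condition A, $G$ is continuous, tends to zero at $\pm\infty$ and is not identically zero. Every maximizer of $|G|$ over the real line lies in $(a,b)$.*

*Proof.* If $\beta=0$, then $G(t)=(A_+-A_-)\int_{-\infty}^t\psi$, which vanishes outside $(a,b)$, and all the claims follow.

Let $\beta>0$ and set $g(0)=0$. Then $G$ is continuous, and
$$G(t)=\int\psi(v)\{g(t-v)-g(t)\}\,dv=O(|t|^{\beta-1})\qquad(|t|\to\infty).$$
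The second difference $D(u)=g(u+1)-2g(u)+g(u-1)$ is continuous and not identically zero. It is $O(|u|^{\beta-2})$ at infinity, and so integrable. Since $\mathcal F\psi$ has isolated zeros, $\psi*D\not\equiv0$. But $\psi*D$ is the second difference of $G$, so $G\not\equiv0$.

Suppose that $|G|$ is maximal at some $t\ge b$. Then $A_+\ne0$, since otherwise $G(t)=0$. For $\beta<\gamma<1$, put
$$c_\pm=\int_0^\infty\frac{g(1)-g(1\pm h)}{h^{1+\gamma}}\,dh.$$
These integrals converge absolutely. The numerator is $\mp\beta A_+h+O(h^2)$ near zero, so $c_\pm=\mp\beta A_+/(1-\gamma)+O(1)$ as $\gamma\uparrow1$. Fix $\gamma$ such that $c_+c_-<0$.

For $x>0$, homogeneity gives
$$\int_0^\infty\frac{g(x)-g(x\pm h)}{h^{1+\gamma}}\,dh=c_\pm x^{\beta-\gamma}. \tag{5}$$
Set $x=t-v$, multiply by $\psi(v)$ and integrate over $a<v<b$:
$$\int_0^\infty\frac{G(t)-G(t\pm h)}{h^{1+\gamma}}\,dh=c_\pm\int_a^b\psi(v)(t-v)^{\beta-\gamma}\,dv. \tag{6}$$
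Fubini's theorem applies, even for $t=b$, because the absolute integral in (5) is $Cx^{\beta-\gamma}$ and $\beta-\gamma>-1$.

Since $|G|$ is maximal at $t$ and $G$ vanishes at infinity, both left sides of (6) are nonzero and have the sign of $G(t)$. Their product is therefore positive. The product of the right sides is at most zero, a contradiction. The case $t\le a$ follows by reflection. □

*Proof of Theorem 1.* For $t\in I_\tau$ and $x=\theta+st$, a change of variable and the homogeneity of $g$ give
$$\frac{TY(s,x)}{s^{\beta+1/2}}-G(t)=s^{-\beta}\int_a^b\psi(v)\{r(x-sv)-r(x-sa)\}\,dv+\frac{\tau\,TW(s,x)}{s^{\beta+1/2}}. \tag{7}$$
Here $r(x-sa)$ may be subtracted because $\int\psi=0$. Uniformly in $t$, the first term on the right is bounded by $\|\psi\|_1s^{-\beta}\omega\{(b-a)s\}=o(1)$. The second is uniformly $o_p(1)$ by Lemma 1, since $\beta\le\alpha$. Hence the supremum $\Delta_\tau$ over $I_\tau$ of the absolute value of (7) is $o_p(1)$.

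We finish with the usual consistency argument for maximizers, as in van der Vaart (1998, Theorem 5.7). By Lemma 2, $M$ is the set of all maximizers of $|G|$ over the real line, and is a nonempty compact subset of $(a,b)$. For small $\tau$ we have $M\subset I_\tau$, so
$$|G(\hat t)|\ge\|G\|_\infty-2\Delta_\tau.$$
Since $G$ is continuous and vanishes at infinity, for each $\epsilon>0$ the supremum of $|G|$ over $\{t:\operatorname{dist}(t,M)\ge\epsilon\}$ is less than $\|G\|_\infty$. Therefore $\operatorname{dist}(\hat t,M)\to0$ in probability. As $[a,b]$ contains a neighbourhood of $M$, it follows that $\operatorname{pr}(\hat t\in[a,b])\to1$. □

*Proof of Theorem 2.* Extend $f$ continuously by constants outside $J$, and put $F(u)=s^{-\beta}\{f(\theta+su)-f(\theta)\}$. The bound on $f'$ and $\int\psi=0$ give, uniformly in $s$,
$$|F(u)-F(v)|\le C|u-v|^\beta,\qquad|(\psi*F)(t)|\le C(1+|t|)^{\beta-1}. \tag{8}$$
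By Lemma 1, $s^{-\beta-1/2}TY(s,\theta+st)=(\psi*F)(t)+o_p(1)$ uniformly on $I_\tau$.

It suffices to show that $m=\|\psi*F\|_\infty\ge c$ for some $c>0$ and all small $s$. Indeed, (8) then gives a fixed $B$ with $|\psi*F|\le c/2$ outside $[-B,B]$, so $|\hat t|\le B$ with probability tending to one.

We use the division device of Wiener (1932). Choose a Schwartz function $p$ such that $\mathcal Fp$ equals one near the origin and is supported in a compact interval on which $\mathcal F\psi$ vanishes only at the origin. For $R\ge1$ put $p_R(u)=p(u/R)/R$. The quotient $(\mathcal Fp-\mathcal Fp_R)/\mathcal F\psi$, taken as zero where the numerator vanishes, is smooth and compactly supported. Thus $p-p_R=k_R*\psi$ for a Schwartz function $k_R$, and
$$F=(F-p*F)+k_R*(\psi*F)+p_R*F.$$
By (8) and $\int p=1$, the first term is bounded by $C$. The second is bounded by $m\|k_R\|_1$. By (8) and $\int p'=0$, the third has derivative bounded by $CR^{\beta-1}$. Consequently
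$$|F(u)|=|F(u)-F(0)|\le C_0+2m\|k_R\|_1+C_0R^{\beta-1}|u|,$$
with $C_0$ independent of $s$, $u$ and $R$.

Fix $u$ on the side where (1) holds with exponent $\beta$, so large that $K|u|^\beta\ge C_0+2$. Then fix $R$ with $C_0R^{\beta-1}|u|\le1$. For small $s$ we have $|F(u)|\ge K|u|^\beta$, and hence $2m\|k_R\|_1\ge1$. □

*Proof of Theorem 3.* The construction is in the spirit of the oscillating singularities of Mallat & Hwang (1992). Let $G=\psi*|\cdot|^\alpha$. Take a nonzero, infinitely differentiable $\phi\ge0$ supported in $[0,1]$. Then $\psi*\phi$ vanishes outside $(a,b+1)$, and is not identically zero because $\mathcal F\psi$ has isolated zeros. Multiply $\phi$ by a constant so that
$$|(\psi*\phi)(t_*)|\ge2\|G\|_\infty+1$$
for some $t_*\in(a,b+1)$.

Let $d_n=n$ for (i), and $d_n=1+2(|a|+|b|)$ for (ii). Choose $\tau_n\to0$ so fast that $s_n=s_{\tau_n}$ satisfies $s_{n-1}/s_n\ge n(d_n+1)$ for $n\ge2$. Define
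$$f(x)=|x-\theta|^\alpha+r(x),\qquad r(x)=\sum_{n\ge1}s_n^\alpha\,\phi\{(x-\theta)/s_n-d_n\}.$$
The summands have disjoint supports, which accumulate only at $\theta$. Thus $f$ is continuous, is infinitely differentiable away from $\theta$, and satisfies (1) with $K=1$.

The summands share a Hölder constant of order $\alpha$, and at most two of them contribute to any difference $r(x)-r(y)$. Hence $\omega(h)=O(h^\alpha)$. On the support of the $n$th summand,
$$r(x)\le Cd_n^{-\alpha}|x-\theta|^\alpha,\qquad|r'(x)|\le C(d_n+1)^{1-\alpha}|x-\theta|^{\alpha-1}.$$
These bounds give the properties of $f$ required in (i) and (ii), respectively.

In the variable $u=(x-\theta)/s_n$, the summands of index less than $n$ vanish for $u<n(d_n+1)$. Those of index greater than $n$ contribute at most $Cn^{-\alpha}$ to $s_n^{-\alpha}r$. So, by Lemma 1,
$$s_n^{-\alpha-1/2}TY(s_n,\theta+s_nt)=G(t)+(\psi*\phi)(t-d_n)+o_p(1),$$
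uniformly over $t\in I_{\tau_n}$ with $t\le d_n+b+1$.

For $t\le d_n+a$, the absolute value of the right side is at most $\|G\|_\infty+o_p(1)$. At $t=d_n+t_*$ it is at least $\|G\|_\infty+1-o_p(1)$, and this point lies in $I_{\tau_n}$ for large $n$ because $s_nd_n\to0$. Hence $\operatorname{pr}(\hat t>d_n+a)\to1$. In case (i) we have $d_n+a\to\infty$, and in case (ii) we have $d_n+a>b$. □
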